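# Near-optimal Trade-offs between Regret and Delay for Stochastic Shortest Path

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner in a stochastic shortest path (SSP) problem is usually judged by its regret, the excess cost it pays over $K$ episodes. But the learner also controls how long the episodes last. We ask whether it can match the optimal policy in time as well as in cost, and call the number of excess steps its *delay*. We show that, for large enough $K$ and up to logarithmic factors, regret $R$ and delay $W$ can be guaranteed together if and only if
$$R\ge B_\star\sqrt{|S||A|K},\qquad W\ge T_\star\sqrt{|S||A|K},\qquad R^2W\ge B_\star^2T_\star|S||A|K^2 .$$
Here $S$ and $A$ are the sets of states and actions, and $B_\star$ and $T_\star$ bound the expected cost and time of the optimal policy. Thus every learner with minimax regret has nearly linear delay in the worst case, and the best common rate is $K^{2/3}$. Our algorithm attains the whole frontier without knowing $T_\star$. The standard fixed perturbation of the costs cannot beat $K^{3/4}$.

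## 1 Introduction

In stochastic shortest path (SSP), an episode lasts until the agent reaches a goal state. The agent therefore spends two resources, cost and time, and they need not be proportional. A vehicle that minimizes fuel may wait or take detours almost for free.

The theory of learning in SSP has concentrated on cost. Tarbouriech et al. (2020) obtained $\widetilde O(K^{2/3})$ regret for general costs. Cohen, Kaplan, Mansour and Rosenberg (2020) brought the rate down to $\sqrt K$ and proved a lower bound of $\Omega(B_\star\sqrt{|S||A|K})$, which has since been matched. They observe that the learner must both reach the goal and keep its cost low, and they reconcile these aims by raising every cost to at least $\epsilon\approx1/K$. The number of steps is then bounded by the total cost divided by $\epsilon$, which is of order $K^2$. The optimal policy needs order $K$ steps.

How much of this extra time is necessary? We define the *delay* as the number of steps the learner takes, minus the expected number that the optimal policy would take. Playing the optimal policy makes both regret and delay zero in expectation, so any conflict between them is caused by learning.

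We determine this conflict in all the parameters. With a delay budget $W$ that is feasible at all, the best regret is
$$\widetilde\Theta\Bigl(B_\star\sqrt{|S||A|K}+B_\star K\sqrt{|S||A|T_\star/W}\Bigr)$$
up to lower-order terms. The lower bound holds even when all costs are bounded away from zero. We also find the running time forced by ignorance of $T_\star$. For example, regret $\widetilde O(\sqrt K+T_\star^{3/2})$, the form obtained by Cohen et al. (2020), requires $\widetilde\Theta(K^{4/3})$ steps on some instances whose optimal policy finishes in constant expected time.

Our main technical idea is to treat the perturbation as a *price of time* that is adjusted during learning. Suppose first that we know an upper bound on the optimal cost. We start with a high price and halve it whenever the learner overspends. A no-regret learner can overspend only by being faster than the optimal policy, and the time it has saved covers all the time that can be lost at the next price. Knowing the optimal cost therefore removes the trade-off entirely. When it is unknown, we spend the delay budget on estimating it, using a sequence of increasing prices.

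### 1.1 Related work

Minimax regret for SSP was attained by Cohen et al. (2021), Tarbouriech et al. (2021) and Chen et al. (2021); see Xu et al. (2026) for a recent algorithm based on posterior sampling. The best running-time guarantee we know of is that of Cohen et al. (2021). Given $x\ge T_\star$, their algorithm takes $\widetilde O(xK)$ steps plus lower-order terms, which allows linear delay. The perturbation of costs goes back to Bertsekas and Yu (2013).

The closest lower bounds are those of Chen et al. (2023). They prove that, without prior knowledge, regret cannot depend only logarithmically on $T_\star$. Their sample complexity bounds use a fast action and slow actions of almost equal cost. We use the same idea, together with the tree construction of Jaksch et al. (2010).

For bandits with lexicographically ordered objectives, upper bounds of the $K^{2/3}$ type are due to Tekin and Turğay (2018) and Hüyük and Tekin (2019). These algorithms compare arms one by one, whereas an SSP has exponentially many policies, some of which never terminate. Xue et al. (2025) treat lexicographic finite-horizon problems, with bounds that scale with a parameter limiting the conflict between the objectives. We make no such assumption.

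## 2 Preliminaries and Main Results

An SSP instance consists of finite sets $S$ and $A$, an initial state $s_{\rm init}\in S$, a goal $g\notin S$, costs $c(s,a)\in[0,1]$, and transition distributions $P_{s,a}$ on $S^+=S\cup\{g\}$. For a distribution $p$ and a function $F$ on $S^+$, we write $pF$ for the mean and $\mathbb V(p,F)$ for the variance. All value functions vanish at $g$.

A stationary deterministic policy $\pi$ is *proper* if it reaches $g$ almost surely from every state. Its expected cost and time from $s$ are $J^\pi(s)$ and $T^\pi(s)$. We assume that a proper policy exists, and let $\pi^\star$ be a proper policy of least cost from every state. If there are several, any one may be chosen, including the fastest. Write
$$J^\star=J^{\pi^\star},\qquad v=J^\star(s_{\rm init}),\qquad \tau=T^{\pi^\star}(s_{\rm init}),$$
and let $B_\star\ge\max\{1,\max_sJ^\star(s)\}$ and $T_\star\ge\max_sT^{\pi^\star}(s)$.

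For positive costs, the optimal value satisfies the Bellman optimality equations (Bertsekas and Tsitsiklis, 1991). Applying this to $c+\epsilon$ and letting $\epsilon\to0$ gives
$$J^\star(s)\le c(s,a)+P_{s,a}J^\star\qquad\text{for all }s,a.\tag{1}$$

**Learning formulation.** The learner knows $c$ and $K$ but not $P$. It plays $K$ episodes from $s_{\rm init}$, and episode $k$ lasts $I^k$ steps. The *regret* and the *delay* are
$$R_K=\sum_{k=1}^K\sum_{i=1}^{I^k}c(s^k_i,a^k_i)-Kv,\qquad D_K=\sum_{k=1}^KI^k-K\tau .$$
Both are infinite if some episode never ends.

### 2.1 Summary of our results

Our algorithms receive $B_\star$, a confidence parameter $\delta\in(0,1)$ and a budget $W\ge1$. They do not receive $T_\star$, and they use $O(|S||A|)$ arithmetic operations per step. Let
$$\psi(n)=\sqrt{|S||A|n}+|S|^2|A|,\qquad \mathcal L=\log(2|S||A|KT_\star W/\delta).$$

**Known optimal cost.** The first result needs no budget, so one may take $W=1$.

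**Theorem 2.1.** *Given $\theta\ge v$, Algorithm 1 guarantees with probability at least $1-\delta$ that*
$$R_K\le K(\theta-v)+O\bigl(B_\star\psi(K)\mathcal L^3\bigr),\qquad D_K\le O\bigl(T_\star\psi(K)\mathcal L^2\bigr).$$

**Unknown optimal cost.** The following is our main upper bound.

**Theorem 2.2.** *With probability at least $1-\delta$, Algorithm 2 satisfies $D_K\le W+O(T_\star\psi(K)\mathcal L^3)$ and*
$$R_K\le O\left(B_\star\mathcal L^3\left[\psi(K)+K\min\left\{1,\ \sqrt{\frac{|S||A|T_\star}{W}}+\frac{|S|^2|A|T_\star}{W}\right\}\right]\right).$$

**Lower bound.** Let $\mathcal M(B_\star,T_\star)$ be the class of instances on $S$ and $A$ for which $B_\star$ and $T_\star$ are valid bounds. Put $T_0=B_\star+\log_2|S|$.

**Theorem 2.3.** *Let $|S|\ge3$, $|A|\ge2$, $K\ge|S||A|\ge160$, $B_\star\ge2$ and $T_\star\ge8T_0$.*

*(a) Let $W\ge T_0\sqrt K$. Suppose that a learner has $D_K\le W$ with probability at least $3/4$ on every instance of $\mathcal M(B_\star,T_0)$. Then on some instance of $\mathcal M(B_\star,T_\star)$, with probability at least $1/2$,*
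$$R_K\ge\frac{B_\star}{1440}\max\left\{\sqrt{|S||A|K},\ K\min\Bigl\{1,\sqrt{|S||A|T_\star/W}\Bigr\}\right\}-5B_\star\sqrt K .$$

*(b) For every learner there is an instance of $\mathcal M(B_\star,T_\star)$ on which, with probability at least $1/2$,*
$$D_K\ge\tfrac1{240}T_\star\sqrt{|S||A|K}-5T_\star\sqrt K .$$

*Both parts use only instances whose costs are at least $B_\star/(5T_\star)$.*

Call $(R,W)$ *achievable* if some learner has $R_K\le R$ and $D_K\le W$ with probability at least $3/4$ on every instance of $\mathcal M(B_\star,T_\star)$.

**Corollary 2.4.** *In the setting of Theorem 2.3, let $|S||A|$ exceed a universal constant and let $K\ge|S|^5|A|$. The conditions*
$$R\ge B_\star\sqrt{|S||A|K},\qquad W\ge T_\star\sqrt{|S||A|K},\qquad R^2W\ge B_\star^2T_\star|S||A|K^2$$
*are necessary for achievability up to constant factors, and sufficient up to logarithmic factors.*

The two ends of the frontier and its balanced point are as follows.

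| | Regret | Delay |
|---|---|---|
| Least regret | $B_\star(\lvert S\rvert\lvert A\rvert K)^{1/2}$ | $T_\star K$ |
| Balanced | $B_\star(\lvert S\rvert\lvert A\rvert)^{1/3}K^{2/3}$ | $T_\star(\lvert S\rvert\lvert A\rvert)^{1/3}K^{2/3}$ |
| Least delay | $B_\star(\lvert S\rvert\lvert A\rvert)^{1/4}K^{3/4}$ | $T_\star(\lvert S\rvert\lvert A\rvert K)^{1/2}$ |

**Running time.** Regret bounds that do not assume knowledge of $T_\star$ typically contain an additive power of $T_\star$. That power determines how slow the learner must be on easy instances.

**Corollary 2.5.** *Fix $S,A,B_\star$ as in Corollary 2.4, and fix $p>0$. Consider learners that are not told $T_\star$ and have regret $\widetilde O(\sqrt K+T_\star^p)$ on $\mathcal M(B_\star,T_\star)$ for every $T_\star$. The least worst-case number of steps of such a learner on $\mathcal M(B_\star,T_0)$ is*
$$\widetilde\Theta\bigl(K^{\max\{1+1/(2p),\ 1/p\}}\bigr).$$
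*Both guarantees are understood to hold with probability at least $3/4$.*

**Necessary ingredients.** The price of time has to vary, and $B_\star$ has to be known.

**Proposition 2.6.** *Fix $\epsilon\in[0,1]$ and $\sqrt K\le r\le K/64$. Suppose that a learner has expected regret at most $r$ with respect to the costs $c+\epsilon$ on every instance with three states and two actions whose episodes last at most two steps. Then on one such instance*
$$\max\{\mathbb ER_K,\mathbb ED_K\}=\Omega\bigl(\min\{K^2/r^2,\ K/\sqrt r\}\bigr).$$
*For $r=\widetilde O(\sqrt K)$ this is $\widetilde\Omega(K^{3/4})$.*

**Proposition 2.7.** *Let $K\ge32$ and $T=100K$. There are two three-state instances with the same costs, one in $\mathcal M(1,T+1)$ and one in $\mathcal M(T,T+1)$, with the following property. Every learner has either $R_K\ge K/4$ with probability at least $1/3$ on the first, or $D_K\ge TK/4$ with probability at least $1/3$ on the second.*

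Taking $W=TK/8$ and $K$ large shows that Theorem 2.2 cannot hold for a learner that is not given $B_\star$.

## 3 Known Optimal Cost

Our algorithms divide time into *runs*. A run has a price $\epsilon\in(0,B_\star]$, a quota $n$ and a confidence level $L$. It starts from the current state, possibly in the middle of an episode, and executes a fresh optimistic learner for the costs $c+\epsilon$ (Algorithm 3 in Appendix A). It ends after $n$ arrivals at the goal, unless it is interrupted earlier. It also ends, by raising an *alarm*, if one of its optimistic estimates of the perturbed cost-to-go exceeds $2B_\star$.

Suppose that a run has so far paid cost $C$ (measured by $c$), taken $h$ steps and reached the goal $k$ times. Its regret and delay are
$$R=C-kv,\qquad D=h-k\tau .$$
Their final values, summed over all runs, are $R_K$ and $D_K$. The next lemma is all that we use about runs.

**Lemma 3.1.** *There are universal constants $\kappa\ge1$ and $\kappa_0\ge4$ with the following property. Let $L\ge\kappa_0\log(2B_\star|S||A|n/\epsilon)$ and $\rho=\kappa L^2\psi(n)$. Conditionally on the past, with probability at least $1-e^{-L/4}$, the run is finite and*

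1. *$R+\epsilon D\le B_\star\rho$ at all times;*
2. *$R\ge-B_\star\rho$ at all times;*
3. *an alarm is raised only if $\epsilon T_\star>B_\star$.*

This is a version of the known minimax regret bound that tolerates interruption and an unknown range of values. We prove it in Appendix B.1. Combining its first two parts with $D\ge-k\tau$ gives the following.

**Observation 3.2.** *On the event of Lemma 3.1, at all times,*
$$D\le2B_\star\rho/\epsilon,\qquad R\le B_\star\rho+\epsilon kT_\star .$$

A single run with $\epsilon\approx K^{-1/4}$ thus has regret and delay of order $K^{3/4}$. To do better we change the price. Define
$$L_i=\kappa_0\bigl(i+\log(100|S||A|KW/\delta)\bigr),\qquad\rho_i=\kappa L_i^2\psi(K).$$
Both of our algorithms halt as soon as the $K$-th episode ends.

> **Algorithm 1: Decreasing prices**
>
> **Input:** a threshold $\theta$.
>
> For $i=0,1,2,\ldots$:
> 1. Start a run with price $\epsilon_i=2^{-i}B_\star$, quota $K$ and level $L_i$.
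> 2. Move to the next $i$ as soon as the run raises an alarm or *overspends*, meaning that $C>k\theta+7B_\star\rho_i$.

### 3.1 Analysis

For use in Section 4, we let the algorithm start from any state with $K'\le K$ episodes remaining. We prove the regret bound with $K'(\theta-v)$ as its first term.

*Proof of Theorem 2.1.* The levels $L_i$ meet the condition of Lemma 3.1, and $\sum_ie^{-L_i/4}\le\delta/2$. Assume that the lemma holds for all runs.

**Number of runs.** If $2^i\ge KT_\star$, then run $i$ raises no alarm. By Observation 3.2 it satisfies $C\le kv+B_\star\rho_i+B_\star$, so it does not overspend either. Hence all episodes are completed, and the last run has index $j\le\lceil\log_2(KT_\star)\rceil$. In particular $\rho_j=O(\psi(K)\mathcal L^2)$.

**Regret.** A step costs at most $1$, so run $i$ ends with $C\le k\theta+7B_\star\rho_i+1$. The total regret is therefore at most $K'(\theta-v)+8(j+1)B_\star\rho_j$.

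**Delay.** Let $D^{(i)}$ be the final delay of run $i$, and let $d_i=B_\star\rho_i/\epsilon_i=2^i\rho_i$. Since $(1+1/\log100)^2<3/2$, we have $d_{i+1}\le3d_i$. By Observation 3.2, every run has $D^{(i)}\le2d_i$.

If run $i$ overspends, its regret exceeds $7B_\star\rho_i$, because $\theta\ge v$. Part 1 of Lemma 3.1 then gives
$$D^{(i)}\le-6d_i\le-2d_{i+1}.\tag{2}$$
So this run has saved at least as much time as the next run can lose.

A run with $i<j$ and $2^i\ge T_\star$ raises no alarm. It must therefore overspend, and its delay is negative. If $2^j\ge2T_\star$, this applies to run $j-1$, and (2) gives $D^{(j-1)}+D^{(j)}\le0$. In either case the total delay is at most
$$\sum_{i\le j:\ 2^i<2T_\star}2d_i\le8T_\star\rho_j.\qquad\blacksquare$$

## 4 Unknown Optimal Cost

It remains to find a threshold slightly above $v$. By part 2 of Lemma 3.1, any run that completes its quota supplies a valid threshold, $(C+B_\star\rho)/n$. The ideal quota is about $W/T_\star$, but $T_\star$ is unknown.

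We therefore try the quotas $1,2,4,\ldots$ and price each run so that its delay fits the budget. Larger quotas need higher prices, which may eventually make the learner pay too much. By then the earlier runs have produced an accurate threshold, and we use it to stop the offending run. Tests of this kind are familiar from model selection (Pacchiano et al., 2020).

Let $\rho(n)=\kappa L_0^2\psi(n)$ and $w=W/(2\log_2(2K))$.

> **Algorithm 2: Increasing, then decreasing prices**
>
> Set $\theta\leftarrow B_\star$. For $n=1,2,4,\ldots$ with $n\le K$:
> 1. Start a run with price $B_\star\min\{1,\rho(n)/w\}$, quota $n$ and level $L_0$.
> 2. Leave the loop as soon as the run raises an alarm or $C>k\theta+2B_\star\rho(n)$.
> 3. Otherwise, once the quota is complete, set $\theta\leftarrow\min\{\theta,(C+B_\star\rho(n))/n\}$.
>
> Finish the remaining episodes using Algorithm 1 with threshold $\theta$.

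### 4.1 Analysis

*Proof of Theorem 2.2.* Every price in the loop is at least $B_\star/W$, so Lemma 3.1 applies. The loop has at most $\log_2(2K)\le K$ runs, and each fails with probability at most $\delta/(100K)$. Including Algorithm 1, the lemma holds for all runs with probability at least $1-\delta$. On this event, part 2 of the lemma shows that $v\le\theta\le B_\star$ throughout.

**Delay.** By Observation 3.2, the run with quota $n$ has delay at most $2\max\{w,\rho(n)\}$. The loop therefore contributes at most $W+2\rho(K)\log_2(2K)$. Theorem 2.1 bounds the remaining delay.

**Accuracy of the threshold.** Let $n_\star=w/T_\star$. If $\rho(n_\star)\le n_\star$, which implies $n_\star\ge1$, call a run of the loop *safe* when its quota is at most $n_\star$. If $\rho(n_\star)>n_\star$, no run is called safe.

The price of a safe run satisfies $\epsilon T_\star\le B_\star\rho(n)/n_\star\le B_\star$, so the run raises no alarm. Moreover, at all times,
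$$R\le B_\star\rho(n)+\epsilon nT_\star\le2B_\star\rho(n).\tag{3}$$
Since $\theta\ge v$, the test in step 2 never stops a safe run. When the run completes its quota, (3) gives $\theta\le v+3B_\star\rho(n)/n$.

We claim that every other run, including those of Algorithm 1, uses a threshold with
$$\theta-v\le\Delta:=6B_\star\min\{1,\rho(n_\star)/n_\star\}.$$
If $\rho(n_\star)>n_\star$, this follows from $\theta\le B_\star$. Otherwise, all safe runs precede all other runs, and there are two cases.

- If $n_\star\ge K$, the safe quotas sum to at least $K$, so no other run takes place.
- If $n_\star<K$, the largest safe quota exceeds $n_\star/2$, and the threshold it leaves proves the claim.

**Regret.** A safe run has regret at most $2B_\star\rho(K)$, by (3). Any other run of the loop has regret at most $k\Delta+2B_\star\rho(K)+1$, by the test in step 2. Adding the bound for Algorithm 1 gives
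$$R_K\le K\Delta+O\bigl(B_\star\psi(K)\mathcal L^3\bigr).$$
The theorem follows because
$$\frac{\rho(n_\star)}{n_\star}=\kappa L_0^2\left(\sqrt{\frac{|S||A|T_\star}{w}}+\frac{|S|^2|A|T_\star}{w}\right),$$
and both $L_0$ and $W/w$ are $O(\mathcal L)$. ∎

## Appendix A: Algorithm

The learner used inside a run is assembled from known ideas:

- variance bonuses (Azar et al., 2017);
- monotone optimistic updates (Zhang et al., 2021);
- one-step planning (Efroni et al., 2019; Chen et al., 2021);
- a test on the range of the values (Tarbouriech et al., 2021).

Its analysis follows the variance arguments of these papers.

> **Algorithm 3: A run with price $\epsilon$, quota $n$ and level $L$**
>
> Set $\ell=(c+\epsilon)/(2B_\star)$, $\lambda=|S||A|/(400\psi(n))$ and $V\equiv0$.
>
> Let $N_{s,a}$ be the number of visits to $(s,a)$ in this run, and let $\bar P_{s,a}$ be the empirical next-state distribution. For an unvisited pair, take $N_{s,a}=1$ and $\bar P_{s,a}(g)=1$.
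>
> Until the goal has been reached $n$ times, do the following at the current state $s$:
> 1. For every action $a$, compute
> $$Q(a)=\ell(s,a)+\bar P_{s,a}V-2\lambda\mathbb V(\bar P_{s,a},V)-\frac{2L}{\lambda N_{s,a}}.$$
> 2. Choose $a$ minimizing $Q$. If $Q(a)>1$, raise an alarm and stop.
> 3. Set $V(s)\leftarrow\max\{V(s),Q(a)\}$, play $a$, and update the counts.

## Appendix B: Proofs

### B.1 Proof of Lemma 3.1

Write step $t$ of the run as $(s_t,a_t,s'_t)$. Here $s_{t+1}=s'_t$, except that $s_{t+1}=s_{\rm init}$ when $s'_t=g$. Let $V_t$ be the value function before the update at step $t$; it always takes values in $[0,1]$. A subscript $t$ on $P,\bar P,N,\ell$ or $c$ refers to the pair $(s_t,a_t)$ before the transition.

**Lemma B.1.** *Let $F_t:S^+\to[0,1]$ vanish at $g$, be determined before $s'_t$ is drawn, and be pointwise nonincreasing in $t$. For $L\ge1$, with probability at least $1-e^{-L}$, for all $h$,*
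$$\sum_{t\le h}\mathbb V(P_t,F_t)\le4\sum_{t\le h}[F_t(s_t)-P_tF_t]_++20|S|L .$$

*Proof.* Decompose
$$\mathbb V(P_t,F_t)=\bigl[P_tF_t^2-F_t^2(s'_t)\bigr]+\bigl[F_t^2(s'_t)-F_t^2(s_t)\bigr]+\bigl[F_t^2(s_t)-(P_tF_t)^2\bigr].$$
The first terms are martingale differences. Their conditional variance is at most $4\mathbb V(P_t,F_t)$, because squaring is 2-Lipschitz on $[0,1]$. By Theorem D.1 with $\eta=1/8$, they sum to at most $\frac12\sum_t\mathbb V(P_t,F_t)+8L$.

Since $F_t(s'_t)\le F_t(s_{t+1})$, the second terms sum to at most
$$1+\sum_{t<h}\bigl(F_t^2-F_{t+1}^2\bigr)(s_{t+1})\le1+|S|.$$
Each third term is at most $2[F_t(s_t)-P_tF_t]_+$. Rearranging proves the lemma. ∎

*Proof of Lemma 3.1.* Put $Z=L^2\psi(n)$ and $\bar t=\lfloor e^{L/2}\rfloor$. We analyze the first $h\le\bar t$ steps, and show at the end that the run is shorter than $\bar t$. We may assume $L\ge4$. Constants hidden in $O(\cdot)$ are universal and do not depend on $\kappa_0$. The choice of $\lambda$ gives
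$$\lambda\le\frac1{400|S|},\qquad\lambda n\le\psi(n),\qquad\frac{|S||A|}\lambda=400\psi(n).\tag{4}$$

Let $U$ be the increasing limit, starting from zero, of value iteration for the equation
$$U(s)=\min\Bigl\{1,\ \min_a\bigl(\ell(s,a)+P_{s,a}U\bigr)\Bigr\}.$$
By continuity $U$ satisfies this equation. By induction over the iterates,
$$U\le(J^\star+\epsilon T^{\pi^\star})/(2B_\star).\tag{5}$$
Also let $G_t=[U-V_t]_+$ and $f=J^\star/(2B_\star)$.

**High probability events.** Fix a pair $(s,a)$, omit it from the notation, and put $\beta=L/(\lambda N)$. We require, for all pairs, all counts up to $\bar t$ and all $x\in S^+$, that
$$|(\bar P-P)U|\le\lambda\mathbb V(P,U)+\beta,\qquad|\bar P(x)-P(x)|\le2\sqrt{P(x)L/N}+L/N.\tag{6}$$
These bounds come from Theorems D.1 and D.2, and are trivial for unvisited pairs. We also require Lemma B.1 for $U$, $G_t$ and $f$, and Theorem D.1 with $\eta=\lambda$ for the differences $V_t(s'_t)-P_tV_t$ and $P_tf-f(s'_t)$. The total failure probability is $O(|S|^2|A|\bar te^{-L})$, which is at most $e^{-L/4}$ when $\kappa_0$ is large.

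On this event, every $F:S^+\to[0,1]$ satisfies
$$\mathbb V(P,F)\le2\mathbb V(\bar P,F)+\beta,\qquad\mathbb V(\bar P,F)\le2\mathbb V(P,F)+\beta,\tag{7}$$
$$|(\bar P-P)F|\le\tfrac1{16}\mathbb V(P,F)+\beta.\tag{8}$$
To see (7), note that (6) gives $P(x)\le2\bar P(x)+6L/N$ and $\bar P(x)\le2P(x)+3L/N$. Then use $\mathbb V(p,F)=\min_{z\in[0,1]}p(F-z)^2$, together with $|S^+|\le2|S|$ and $|S|L/N\le\beta/400$.

To see (8), replace $F$ by $F-PF$. By (6) and the AM–GM inequality, the term of $x$ is at most $\frac1{16}P(x)(F(x)-PF)^2+17L/N$ in absolute value. Now sum over $x$.

**Optimism.** The map
$$F\mapsto pF-2\lambda\mathbb V(p,F)=\max_{z\in[0,1]}p\bigl(F-2\lambda(F-z)^2\bigr)$$
is nondecreasing on $[0,1]^{S^+}$, because $4\lambda\le1$. If $V_t\le U$, then this monotonicity, (6) and (7) show that at step $t$
$$Q(a)\le\ell(s_t,a)+P_{s_t,a}U\qquad\text{for all }a.$$
If there is no alarm, then also $\min_aQ(a)\le1$, so $\min_aQ(a)\le U(s_t)$. By induction, $V_t\le U$ throughout, and $G_t=U-V_t$.

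If there is an alarm, take $a=\pi^\star(s_t)$ and use (5). This gives $1<(B_\star+\epsilon T_\star)/(2B_\star)$, which proves part 3.

**Bellman errors.** Let $e_t=[\ell_t+P_tV_t-V_t(s_t)]_+$ and $u_t=V_{t+1}(s_t)-V_t(s_t)\ge0$. Then $\sum_tu_t\le|S|$. The update rule gives
$$\ell_t+P_tV_t-V_t(s_t)\le u_t+(P_t-\bar P_t)V_t+2\lambda\mathbb V(\bar P_t,V_t)+2\beta_t .$$
We apply (6) to $U$, (8) to $G_t$ and (7) to $V_t$. Since $\mathbb V(P_t,V_t)\le2\mathbb V(P_t,U)+2\mathbb V(P_t,G_t)$, we obtain
$$e_t\le u_t+9\lambda\mathbb V(P_t,U)+\tfrac18\mathbb V(P_t,G_t)+5\beta_t.\tag{9}$$

Let $\Lambda,E,X,Y$ be the sums over $t\le h$ of $\ell_t$, $e_t$, $\mathbb V(P_t,U)$ and $\mathbb V(P_t,G_t)$, respectively. We have $U(s_t)-P_tU\le\ell_t$, and hence $G_t(s_t)-P_tG_t\le e_t$. So Lemma B.1 gives
$$X\le4\Lambda+20Z,\qquad Y\le4E+20Z .$$
Also $\sum_t1/N_t\le|S||A|(2+\log\bar t)\le|S||A|L$, so $\sum_t\beta_t\le400Z$ by (4). Summing (9) and rearranging yields
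$$E\le72\lambda\Lambda+O(Z).$$

**Upper bound on the cost.** By the definition of $e_t$,
$$\Lambda\le E+\sum_{t\le h}\bigl(V_t(s_t)-V_t(s'_t)\bigr)+\sum_{t\le h}\bigl(V_t(s'_t)-P_tV_t\bigr).$$
The difference $V_{t+1}(s_{t+1})-V_t(s'_t)$ is at most $U(s_{\rm init})$ if $s'_t=g$, and at most $u_t$ otherwise. As $V_1=0$, the first sum is at most $kU(s_{\rm init})+|S|$. The second sum is at most $2\lambda(X+Y)+L/\lambda$. Therefore
$$\Lambda\le kU(s_{\rm init})+82\lambda\Lambda+O(Z).$$
Since $82\lambda<1/2$ and $kU(s_{\rm init})\le n$, we get $\Lambda\le2n+O(Z)$. Then $\lambda\Lambda=O(Z)$ by (4), and so $\Lambda\le kU(s_{\rm init})+O(Z)$. Multiplying by $2B_\star$ and using (5),
$$C+\epsilon h\le k(v+\epsilon\tau)+O(B_\star Z).$$
This is part 1.

**Lower bound on the cost.** By (1), $f(s_t)-P_tf\le c_t/(2B_\star)\le\ell_t$. Using Lemma B.1 for $f$,
$$\frac C{2B_\star}\ge\sum_{t\le h}\bigl(f(s_t)-f(s'_t)\bigr)-\sum_{t\le h}\bigl(P_tf-f(s'_t)\bigr)\ge kf(s_{\rm init})-1-\lambda(4\Lambda+20Z)-\frac L\lambda .$$
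The subtracted terms are $O(Z)$, which proves part 2.

**Length.** Each $\ell_t$ is at least $\epsilon/(2B_\star)$. Hence $h=O(B_\star(n+Z)/\epsilon)=O(L^2e^{2L/\kappa_0})$. For large $\kappa_0$ this is less than $\bar t$, so the run cannot last $\bar t$ steps. ∎

### B.2 Proofs of the corollaries

*Proof of Corollary 2.4.* For sufficiency, run Algorithm 2 with $\delta=1/4$ and budget $W'=\min\{W,T_\star K\}$. We have $K\ge W'/T_\star\ge\sqrt{|S||A|K}\ge|S|^3|A|$. So each term containing $|S|^2|A|$ in Theorem 2.2 is dominated by the square root next to it. The regret is $\widetilde O(R)$ and the delay is $\widetilde O(W)$.

For necessity, take $|S||A|$ so large that the subtracted terms in Theorem 2.3 are at most half of the main terms. Part (b) gives $W\ge T_\star\sqrt{|S||A|K}/480\ge T_0\sqrt K$. In particular $|S||A|T_\star/W\le480$, so dropping the minimum in part (a) changes only the constant. Part (a) then gives the other two conditions. ∎

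*Proof of Corollary 2.5.* Let $\alpha=\max\{1+1/(2p),1/p\}$, and run Algorithm 2 with $W=K^\alpha$. It takes $\widetilde O(K^\alpha)$ steps on $\mathcal M(B_\star,T_0)$. Its regret is $\widetilde O(\sqrt K+K\min\{1,\sqrt{T_\star/W}\})$. If $p\ge1/2$, then
$$K\sqrt{T_\star/W}=(\sqrt K)^{1-1/(2p)}(T_\star^p)^{1/(2p)}\le\sqrt K+T_\star^p .$$
If $p<1/2$, then $K\min\{1,\sqrt{T_\star/W}\}\le K(T_\star/W)^p=T_\star^p$.

Conversely, suppose that a learner takes at most $W$ steps on $\mathcal M(B_\star,T_0)$. Then $W\ge K$ and $D_K\le W$, so Theorem 2.3(a) applies for large $K$.

- For $p\ge1/2$, take $T_\star=K^{1/(2p)}$. The regret is $\widetilde O(\sqrt K)$, which forces $W=\widetilde\Omega(KT_\star)$.
- For $p<1/2$, take $T_\star=(K/\log^aK)^{1/p}$ with $a$ a large constant. The regret is $o(K)$, which forces $W\ge T_\star$.

In both cases $W=\widetilde\Omega(K^\alpha)$. ∎

## Appendix C: Lower Bounds

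### C.1 Proof of Theorem 2.3

The hard instances offer a fast route and many slow routes of almost the same cost. Sampling a slow route requires a long wait.

Let $d$ be the largest integer with $2^{d+1}+1\le|S|$. The states are $s_{\rm init}$, a toll state $x$, and a complete binary tree of depth $d$. Any leftover states lead directly to $g$. The pairs consisting of a leaf and an action are called *arms*. Their number $N=2^d|A|$ satisfies $|S||A|/4\le N\le K$, so $N\ge40$.

Fix $b,m\ge1$ with $m+d\ge b/4$. The transitions are as follows.

- At $s_{\rm init}$, the first action is *direct*. It leads to $x$ with probability $3/4$, and to $g$ otherwise.
- Every other action at $s_{\rm init}$ *waits*. It leads to the root with probability $1/m$, and stays in place otherwise.
- At an internal node, the first action leads to the left child and the others lead to the right child.
- Arm $i$ leads to $x$ with probability $q_i$, and to $g$ otherwise.
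- At $x$, every action leads to $g$ with probability $1/b$, and stays in place otherwise.

Steps at $x$ cost $1$. All other steps cost $c_0=b/(4(m+d))\le1$.

Let $\gamma\in(0,1/30]$. In the instance $M_0$, every $q_i$ equals $1/2+\gamma$. The instance $M_i$ differs only in that $q_i=1/2-\gamma$. The direct route has expected cost $c_0+3b/4$, and the route through arm $i$ has expected cost $c_0+b/4+q_ib$. So the direct route is optimal in $M_0$, while in $M_i$ the route through arm $i$ is better by $\gamma b$. In all these instances $J^\star\le5b/4$ and $T^{\pi^\star}\le m+d+1+b$. In $M_0$ we have $T^{\pi^\star}\le d+1+b$.

Index the steps of all $K$ episodes by $t$. For any $F:S^+\to[0,\bar F]$ with $F(g)=0$, and any per-step charges $z_t$, telescoping gives
$$\sum_tz_t-KF(s_{\rm init})=\sum_t\bigl(z_t+P_tF-F(s_t)\bigr)+\xi_F,\qquad\xi_F=\sum_t\bigl(F(s'_t)-P_tF\bigr).\tag{10}$$

**Lemma C.1.** *For any learner and any of these instances, $|\xi_F|\le8\bar F\sqrt K$ with probability at least $19/20$.*

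*Proof.* The interaction has finite expected length. The conditional variance of a term of $\xi_F$ is zero at internal nodes. Elsewhere it is at most $\bar F^2$ times the probability of leaving the current state. An episode contains at most three such departures: from $s_{\rm init}$, from a leaf and from $x$. Thus $\mathbb E\xi_F^2\le3\bar F^2K$, and Chebyshev's inequality applies. ∎

**Lemma C.2.** *Let $H\in(0,\infty]$, $n=\min\{K,H/m\}$ and $\gamma=\frac1{30}\min\{1,\sqrt{N/n}\}$. Suppose that in $M_0$, with probability at least $7/10$, the learner takes at most $H$ waiting steps. Then in some $M_i$, with probability at least $1/2$,*
$$R_K\ge\gamma bK/2-10b\sqrt K .$$

*Proof.* Stop the interaction if the learner is about to exceed $H$ waiting steps. The stopped process uses arms at most $n$ times in expectation. Hence there is an arm $i$ whose number of uses $N_i$ has mean at most $n/N$ in $M_0$.

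Let $\mathcal E$ be the event that all $K$ episodes finish without the stop and that $N_i\le K/2$. By Markov's inequality,
$$\mathbb P_0(\mathcal E)\ge7/10-2/N\ge13/20 .$$
The KL divergence between the Bernoulli laws with means $1/2+\gamma$ and $1/2-\gamma$ is at most $9\gamma^2$. By Theorem D.3, the stopped histories in $M_0$ and $M_i$ have total variation distance at most $\sqrt{9\gamma^2n/(2N)}\le1/10$. So $\mathbb P_i(\mathcal E)\ge11/20$.

Apply (10) in $M_i$ with $z_t=c_t$ and $F=J^\star$. The summands on the right are nonnegative. An episode that does not use arm $i$ contains a direct action, a wrong turn or a wrong arm, so it contributes at least $\gamma b$. On $\mathcal E$ there are at least $K/2$ such episodes. Lemma C.1 with $\bar F=5b/4$ finishes the proof. ∎

*Proof of Theorem 2.3.* For (a), take $b=B_\star/2$, $m=T_\star/2$ and $H=18W$, with $\gamma$ as in Lemma C.2. Since $d+1\le\log_2|S|$, we have
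$$M_0\in\mathcal M(B_\star,T_0),\qquad M_i\in\mathcal M(B_\star,T_\star),\qquad c_0\ge B_\star/(5T_\star).$$

Apply (10) in $M_0$ with $z_t=1$ and $F=T^{\pi^\star}\le T_0$. A waiting step contributes at least $1-T_0/m\ge1/2$. Every other step contributes zero, because all choices within the tree are equivalent in $M_0$. By Lemma C.1 and the assumption on the delay, with probability at least $7/10$ the number of waiting steps is at most
$$2W+16T_0\sqrt K\le H.$$
Lemma C.2 therefore applies with $n=\min\{K,36W/T_\star\}$. Part (a) follows from
$$\gamma K\ge\frac1{360}\max\left\{\sqrt{|S||A|K},\ K\min\Bigl\{1,\sqrt{|S||A|T_\star/W}\Bigr\}\right\}.$$

For (b), take $b=T_\star/2$, $m=b/4-d\ge1$ and $H=\infty$. All costs now equal $1$, so $D_K=R_K$ and $T^{\pi^\star}\le5b/4\le T_\star$. Lemma C.2 gives the claimed bound for every learner, since $\gamma K\ge\sqrt{|S||A|K}/60$. Finally, multiply all costs by $B_\star/T_\star$. This changes neither the optimal policy nor the delay of any trajectory, and it places the instances in $\mathcal M(B_\star,T_\star)$. ∎

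### C.2 Proof of Proposition 2.6

For $|u|\le1/8$ and $0<\eta\le1/4$, define an instance $M(u,\eta)$ on the states $s_{\rm init},x,y$. Steps at $x$ cost $1$, and all other steps are free. Both $x$ and $y$ lead to $g$. At $s_{\rm init}$:

- action 1 leads to $x$ and to $y$ with probability $1/4$ each;
- action 2 leads to $x$ with probability $1/4+u$, and to $y$ with probability $1/4+\eta-u$.

The remaining probability goes to $g$. Compared with action 1, action 2 adds $u$ to the expected cost, $\eta$ to the expected time, and $u+\epsilon\eta$ to the expected perturbed cost. Let $N_2$ be the number of episodes that begin with action 2.

Put $\gamma=8r/K$ and $\eta=\min\{1/4,\gamma/(2\epsilon)\}$, where $\gamma/0=\infty$. The assumed regret bound gives $\mathbb EN_2\ge3K/4$ in $M(-\gamma,\eta)$, and $\mathbb EN_2\le K/8$ in $M(\gamma,\eta)$. The two histories thus have total variation distance at least $5/8$. Each use of action 2 contributes KL divergence $O(\gamma^2)$. By Theorem D.3, in $M(\gamma,\eta)$,
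$$\mathbb ED_K=\eta\,\mathbb EN_2=\Omega(\eta/\gamma^2).$$

If $\epsilon\le2\gamma$, this is $\Omega(K^2/r^2)$. Otherwise it is $\Omega(1/(\epsilon\gamma))$, and we also consider $M(-\epsilon/8,1/4)$. There action 2 is optimal, but its perturbed cost is higher by $\epsilon/8$. Hence $\mathbb EN_2\le8r/\epsilon\le K/2$, and $\mathbb ER_K\ge\epsilon K/16$. The product of the two bounds is $\Omega(K^2/r)$, so one of them is $\Omega(K/\sqrt r)$. ∎

These instances have costs in $\{0,1\}$, so $\max\{c,\epsilon\}=(1-\epsilon)\bigl(c+\frac{\epsilon}{1-\epsilon}\bigr)$. The $K^{3/4}$ barrier therefore also applies to the perturbation of Cohen et al. (2020), for any $\epsilon\le1/2$.

### C.3 Proof of Proposition 2.7

Both instances have the states $s_{\rm init},x,y$.

- At $s_{\rm init}$, action 1 costs $1$ and leads to $g$. Action 2 is free, and leads to $x$ with probability $2/T$ and to $y$ otherwise.
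- At $y$, steps are free and lead to $g$ with probability $1/T$.
- At $x$, steps cost $1$. They lead to $g$ with probability $1$ in the first instance and $1/T$ in the second.

At $x$ and $y$ the remaining probability is a self-loop. In the first instance, action 2 is optimal and $v=2/T$. In the second, action 1 is optimal and $\tau=1$.

Couple the two interactions by drawing in advance the learner's randomness, one coin per episode for the outcome of action 2, and the successive waiting times at $y$. With probability at least $49/50$, no coin points to $x$. By Chebyshev's inequality, the first $\lceil K/2\rceil$ waiting times sum to at least $TK/4$ with probability at least $1-8/K\ge3/4$.

Both events hold with probability more than $2/3$, and then the two interactions coincide. If action 1 is used in at least $K/2$ episodes, the regret in the first instance is at least $K/2-1/50\ge K/4$. Otherwise, the delay in the second instance is at least $TK/4$. One of these two cases has probability at least $1/3$. ∎

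## Appendix D: Concentration inequalities

We use the following standard results.

**Theorem D.1 (Freedman's inequality, linear form).** *Let $X_t$ be martingale differences with $|X_t|\le1$, and let $\eta\in(0,1]$. With probability at least $1-e^{-L}$, for all $h$,*
$$\sum_{t\le h}X_t\le\eta\sum_{t\le h}\mathbb E[X_t^2\mid\mathcal F_{t-1}]+L/\eta .$$

*Proof.* Since $e^z\le1+z+z^2$ for $z\le1$, the process $\exp\bigl(\sum_{t\le h}(\eta X_t-\eta^2\mathbb E[X_t^2\mid\mathcal F_{t-1}])\bigr)$ is a supermartingale. Apply Ville's maximal inequality. ∎

**Theorem D.2 (Bernstein's inequality).** *The mean $\bar p$ of $N$ independent Bernoulli$(p)$ variables satisfies $|\bar p-p|\le2\sqrt{pL/N}+L/N$ with probability at least $1-2e^{-L}$.*

**Theorem D.3 (Chain rule and Pinsker's inequality).** *Suppose that two instances differ only in the transition distributions $P_{s,a}$ and $P'_{s,a}$. Run the same learner in both, up to a stopping time that is almost surely finite in both. If $\nu$ is the expected number of visits to $(s,a)$ in the first instance, then the total variation distance between the two histories is at most*
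$$\sqrt{\nu\,\mathrm{KL}(P_{s,a}\,\|\,P'_{s,a})/2}.$$
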